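# Sharp Noise Limits for Order Identification and Data-Driven Prediction of Stable MISO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for data-driven predictors of linear systems typically require the noise to be small relative to a singular value of the data matrix. We determine how far this requirement can be relaxed for a stable system of order $n$ with $m$ inputs and one output, excited from rest by inputs of amplitude at most one. The amplitude of the output noise has an exact threshold. Below it, a long enough experiment excludes all lower orders and yields a finite error bound for predictions from $n$ past samples. Above it, no experiment guarantees either property to a user who does not know that the system is stable. We prove that the threshold lies between $\sigma_n/2$ and $O(\sqrt{mn}\,\sigma_n)$, where $\sigma_n$ is the smallest Hankel singular value. Both ends are attained, the upper one up to an absolute constant. The upper bound rests on a new model reduction theorem: a state can always be removed with a peak-gain error $O(\sqrt{mn}\,\sigma_n)$, whereas the classical bounds grow linearly in $n$. An example shows that the existing Page-matrix test can miss the threshold by a factor exponential in $n$.

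## I. Introduction

Recorded trajectories are increasingly used in place of parametric models for the design of predictive controllers. For linear systems, this practice is justified by Willems' fundamental lemma [1]. When the records are noisy, safety and performance can only be guaranteed if the prediction error is bounded in terms of the available data.

Guo, Jiang, Jones and Ferrari-Trecate [2] obtain such a bound for multi-input single-output (MISO) systems under bounded output noise. They excite the system from rest, identify its observability index by thresholding a singular value of a Page matrix, and use this index as the length of the past window. Their identification guarantee, their error bound and their minmax controller all rely on one small-noise assumption. A milder condition of the same type appears in [3], and the sensitivity analysis in [4] assumes a quantitative form of observability. However, all these conditions are only sufficient. They do not reveal whether another experiment or another algorithm would tolerate more noise.

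For stochastic noise, order estimation has been related to the singular values of the Hankel matrix [5], [6]. In contrast, worst-case identification under bounded noise is governed by the peak gain, i.e., the $\ell_1$ norm of the impulse response [7], [8]. This suggests asking how close, in peak gain, a system of order $n$ is to one of lower order. For a single input, Hankel-norm approximation [9], [10] combined with the peak-gain estimate of [11] shows that this distance is at most $(4n-2)\sigma_n$. The $L_1$ error bounds in [12], [13] also contain a factor proportional to the order. To our knowledge, no general bound of smaller order is available.

In this paper, we show that the correct factor is $\sqrt n$, and we use this fact to delimit every possible improvement of the noise condition in [2]. The results concern stable MISO systems, experiments from rest and inputs of amplitude at most one. We make three contributions.

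- We show that half the peak-gain distance to systems of lower order is the exact noise threshold for certifying the observability index. It is also the exact threshold for finite data-based prediction error bounds when, as in [2], the past window equals the index and stability is not prior knowledge (Theorem 4). This step adapts ideas from [7], [8].
- Our main result is that this distance is $O(\sqrt{mn}\,\sigma_n)$ for every such system (Theorem 6). The bound is optimal: for suitable systems, an explicit experiment of length $12n-8$ certifies the index at a noise level of this order (Theorem 11).
- We exhibit systems whose threshold is at least $1/2$, but on which the test of [2] fails for every admissible experiment once the noise bound reaches $10\cdot 2^{-n}$ (Proposition 12).

Two ideas come from the literature on Schäffer's matrix inequality. Shrinking the unit disk by a factor $1-c/n$ in order to gain a square root appears in [14], and the test function behind Theorem 11 is the one used in [15]. The new step is a localization of Hankel-norm approximation, which makes the shrinking possible for systems with many time scales.

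Section II states the problem and Section III derives the threshold. The main bound is proved in Section IV. Section V treats robust control and multiple outputs, and Section VI contains the examples.

*Notations:* We write $\mathbb D$ for the open unit disk and $\mathbb T$ for the unit circle. A function is analytic on a closed set if it is analytic near that set. The Euclidean and operator norms are denoted by $\|\cdot\|$, while $\|h\|_1$ is the sum of the absolute entries of a vector $h$. The space $H^2$ consists of the power series $p=\sum_{j\ge0}p_jz^j$ with $\|p\|_{H^2}^2=\sum_j\|p_j\|^2<\infty$. For $\mu\in\mathbb D$ we set
$$\beta_\mu(z)=\frac{z-\mu}{1-\bar\mu z},\qquad k_\mu(z)=\frac{\sqrt{1-|\mu|^2}}{1-\bar\mu z}.$$
Applied to a signal, $z$ is the forward shift. The first unit vector is $\mathbf e_1$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries: MISO systems and Hankel singular values

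We consider real systems with a minimal realization
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,$$
where $u_t\in\mathbb R^m$, $y_t\in\mathbb R$ and $x_t\in\mathbb R^n$. The transfer function is the row
$$G(z)=D+C(zI-A)^{-1}B=\sum_{t\ge0}h_tz^{-t}=\frac{b(z)}{a(z)},\qquad a(z)=\det(zI-A).$$
Since there is one output, the order $n$ equals the observability index, and $a$ is the least common denominator of the entries of $G$. Accordingly, we count a pole of a row with the largest multiplicity it has in any entry. The trajectories of the system are the solutions of $a(z)y=b(z)u$.

The system is *stable* if its poles lie in $\mathbb D$. Its *peak gain* is then $\|G\|_1=\sum_{t\ge0}\|h_t\|_1$.

For a rational matrix $\Phi$ without poles on $\mathbb T$, the Hankel operator $\Gamma_\Phi$ maps $p\in H^2$ to the part of the Laurent series of $\Phi p$ on $\mathbb T$ with negative powers. The nonzero singular values $\sigma_1(G)\ge\dots\ge\sigma_n(G)$ of $\Gamma_G$ are the Hankel singular values of a stable $G$. Their squares are the eigenvalues of $P(A,B)Q$, where
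$$P(A,B)=\sum_{j\ge0}A^jBB^*(A^*)^j,\qquad Q=\sum_{j\ge0}(A^*)^jC^*CA^j .$$

### B. Problem formulation: the largest tolerable noise level

**Assumption 1.** The true system $G$ is stable and has order $n\ge1$. The historical experiment starts from $x_1=0$, and all entries of $u_1,\dots,u_T$ lie in $[-1,1]$. The measurements satisfy $|\hat y_t-y_t|\le\delta$ for a known $\delta>0$.

The user is not told that $G$ is stable. A system, stable or not, is *consistent* if its response from rest to $u_1,\dots,u_T$ stays within $\delta$ of $\hat y_1,\dots,\hat y_T$.

**Definition 2.** The data *certify the order* if no system of order less than $n$ is consistent.

In this case, the smallest consistent order is the true observability index. Otherwise, a procedure that never overestimates the index must underestimate it on these data.

For prediction, we are also given $n$ recent inputs $u_{\mathrm p}$, the corresponding noisy outputs $\hat y_{\mathrm p}$, and $l_{\mathrm f}\ge1$ future inputs $u_{\mathrm f}$. The recent trajectory may start from any state.

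**Definition 3.** The *prediction set* $\mathcal Y_{\mathrm f}$ consists of all $y_{\mathrm f}$ such that $(u_{\mathrm p},y_{\mathrm p})$ followed by $(u_{\mathrm f},y_{\mathrm f})$ is a trajectory of a consistent system of order $n$, for some $y_{\mathrm p}$ whose entries are within $\delta$ of those of $\hat y_{\mathrm p}$.

A finite error bound that uses only the data, $n$ and $\delta$, and that is valid for all systems of order $n$, exists precisely when $\mathcal Y_{\mathrm f}$ is bounded.

The method of [2] cuts the experiment into $l_{\mathrm h}$ blocks of length $L>n$. Each column of its data matrix $\widehat H$ contains the $L$ inputs and the first $l_{\mathrm p}$ measured outputs of one block. Algorithm 1 of [2] increases $l_{\mathrm p}$ until $\sigma_{\min}(\widehat H)\le l_{\mathrm h}\delta$ and then returns $l_{\mathrm p}-1$. The guarantees in [2] assume that, for $l_{\mathrm p}=n$,
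$$\delta<\frac{\sigma_{\min}(\widehat H)}{2l_{\mathrm h}}. \tag{1}$$

Our goal is to **find the largest noise level at which some experiment certifies the order and bounds the prediction set for every noise realization**.

## III. The Exact Noise Threshold

We show in this section that the answer is
$$\delta^*(G):=\tfrac12\inf\{\|G-G'\|_1:\ G'\text{ real, stable and of order less than }n\}.$$
An infinite input with values in $\{-1,1\}^m$ is called *complete* if it contains every finite word over this alphabet. Such inputs are classical in worst-case identification [7], [8].

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Let $\delta<\delta^*(G)$ and let $u$ be complete. There is a length $T$ such that, for every noise realization, the data certify the order and every prediction set is bounded.*

*(ii) Let $\delta>\delta^*(G)$. For every experiment, even one chosen online, there is a noise realization for which a stable system of order $n-1$ is consistent. For this realization, the first entry of $y_{\mathrm f}$ is unbounded above and below on every prediction set.*

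*Proof.* Part (i) is proved in Appendix A. For (ii), choose a stable $G'=b'/a'$ of order less than $n$ with $\|G-G'\|_1<2\delta$. By adding small stable terms, we may assume that its order is $n-1$. We take $a'$ monic. Let the measurements be the response of $(G+G')/2$. Then $G$ and $G'$ are both consistent, with strict inequalities.

For real $\Lambda$ with $|\Lambda|>1$, the system
$$G_\Lambda=G'+\frac{\varepsilon}{z-\Lambda}\,\mathbf e_1^\top$$
has order $n$. It is consistent if $\varepsilon\in(0,1]$ is small enough, depending on $\Lambda$ and $T$. With $\varrho=a'(z)y-b'(z)u$, its trajectories are the solutions of
$$\varrho_{t+1}=\Lambda\varrho_t+\varepsilon\,(a'(z)\mathbf e_1^\top u)_t .$$

Number the recent samples $1,\dots,n$. They determine $\varrho_1$, in which $y_n$ has coefficient one. We can therefore fix an admissible $y_{\mathrm p}$ with $\varrho_1\ne0$. The next output is then $\Lambda\varrho_1$ plus a term bounded independently of $\Lambda$. Letting $\Lambda\to\pm\infty$ completes the proof. ∎

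**Remark 5.** The input in (i) does not depend on the system, but the length $T$ depends on $G$ and $\delta$. We do not prove a general bound on $T$.

## IV. Bounding the Threshold by Localized Model Reduction

### A. The main bound

**Theorem 6.** *There is an absolute constant $c_1$ with the following property. For every real stable system $G$ with $m$ inputs, one output and order $n\ge1$, there is a real stable $G'$ of order less than $n$ such that*
$$\|G-G'\|_1\le c_1\sqrt{mn}\,\sigma_n(G).$$
*Moreover,*
$$\tfrac12\,\sigma_n(G)\le\delta^*(G)\le\tfrac{c_1}{2}\sqrt{mn}\,\sigma_n(G). \tag{2}$$

The constant does not depend on the distance of the poles from $\mathbb T$, on their separation, or on the gain of $G$.

The idea is to apply Hankel-norm approximation on a subdomain $\Omega\subset\mathbb D$ and to leave the poles outside $\Omega$ untouched. The domain must be large enough for the local approximation error to remain $O(\sigma_n)$. Its boundary must also stay far enough from $\mathbb T$ for this error to have a small peak gain.

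We use four published results. In the first three, complex coefficients are allowed.

**(F1) Hankel-norm approximation** [9], [10]. If $G$ is a stable row of order $k\ge1$, there is a rational row $\psi$ with $\|\psi\|\le\sigma_k(G)$ on $\mathbb T$ such that $G-\psi$ has at most $k-1$ poles in $\mathbb D$. If $G$ is real, $\psi$ can be chosen real.

**(F2) Tangential Nevanlinna–Pick interpolation** [16, Ch. 18]. Let $A$ be stable, let $v$ be a vector, and let $\alpha>0$ satisfy $\alpha^2P(A,B)\succ P(A,v)$. Then there is a rational column $f=\sum_jf_jz^j$, analytic on $\overline{\mathbb D}$, with $\|f\|\le\alpha$ on $\mathbb T$ and $\sum_jA^jBf_j=v$.

**(F3) Testing on reproducing kernels** ([17]; see [18] for vector-valued symbols). There is an absolute constant $\kappa\ge1$ such that $\|\Gamma_\Phi\|\le\kappa\sup_{\mu\in\mathbb D}\|\Gamma_\Phi k_\mu\|$ for every rational column $\Phi$ without poles on $\mathbb T$.

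**(F4) Carleson's embedding theorem** [19, Ch. II]. Let $\gamma\subset\mathbb D$ be a union of smooth arcs whose length in each disk of radius $\rho$ is at most $4\pi\rho$. Then $\int_\gamma\|p\|^2|dz|\le K\|p\|_{H^2}^2$ for all scalar or vector $p\in H^2$, with an absolute constant $K$.

### B. An interpolation problem that measures $1/\sigma_n$

Let $\lambda_1,\dots,\lambda_n$ be the poles of $G$, with multiplicity, and let $\mathcal B=\prod_j\beta_{\lambda_j}$. The link between $1/\sigma_n$ and interpolation at the poles is familiar from robust stabilization [20]. We need it in the following form.

**Lemma 7.** *Let $G$ be a stable row of order $n\ge1$, possibly with complex coefficients.*

*(a) There is a column $f$, analytic on $\overline{\mathbb D}$, such that $\|f\|\le2/\sigma_n$ on $\mathbb T$ and $Gf-1/\mathcal B$ is analytic on $\overline{\mathbb D}$.*

*(b) There are a rational column $\Phi$ and a rational $m\times m$ matrix $W$ such that $\mathcal B\Phi$ and $\mathcal BW$ are analytic on $\overline{\mathbb D}$ and*
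$$\|\Gamma_\Phi\|=1/\sigma_n,\qquad \|\mathcal BW\|\le1\ \text{ on }\overline{\mathbb D}.$$
*Whenever $g$ and $Gg-1/\mathcal B$ are analytic on an open set, so is $Wg-\Phi$.*

*Proof.* Choose a minimal realization with $P(A,B)=I$. The smallest eigenvalue of $Q$ is then $\sigma_n^2$. By observability, there is a vector $v$ such that $1/\mathcal B-C(zI-A)^{-1}v$ is constant.

The operator $\Gamma_{1/\mathcal B}$ vanishes on $\mathcal BH^2$ and is isometric on its $n$-dimensional orthogonal complement. Hence all $n$ Hankel singular values of $1/\mathcal B$ equal one, which means that $P(A,v)=Q^{-1}$.

For (a), apply (F2) with $\alpha=2/\sigma_n$. The identity $\sum_jA^jBf_j=v$ says that $(zI-A)^{-1}(Bf-v)$ is analytic on $\overline{\mathbb D}$. Multiplication by $C$ gives the claim.

For (b), note that $AA^*+BB^*=I$. Complete $[A\ \ B]$ to a unitary matrix by rows $[C_1\ \ D_1]$, and set
$$W=D_1+C_1(zI-A)^{-1}B,\qquad \Phi=C_1(zI-A)^{-1}v .$$
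Multiplication by $\mathcal B$ removes the poles of both functions in $\mathbb D$. Since $W$ is unitary on $\mathbb T$, the maximum principle gives $\|\mathcal BW\|\le1$. The observability Gramian of $(C_1,A)$ is $I$, so $\|\Gamma_\Phi\|^2=\|Q^{-1}\|=\sigma_n^{-2}$.

Finally, let $g$ be as in (b) and put $\xi=(zI-A)^{-1}(Bg-v)$. Both $(zI-A)\xi$ and $C\xi$ are analytic. At a pole of $\xi$, the leading Laurent coefficient would thus be an eigenvector of $A$ annihilated by $C$, which contradicts observability. Therefore $\xi$ is analytic, and so is $Wg-\Phi=D_1g+C_1\xi$. ∎

### C. Localization

For $\mu\in\mathbb D$ and $0<r<1$, define
$$\Theta=\beta_\mu\beta_{\bar\mu},\qquad \Omega=\{z:|\Theta(z)|<r\},\qquad \gamma=\{z:|\Theta(z)|=r\},\qquad \eta=1-r^2 .$$
Both sets lie in $\mathbb D$ and are symmetric about the real axis. We call $r$ *regular* if $\gamma$ contains no pole of $G$ and no zero of $\Theta'$. This excludes finitely many values.

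For regular $r$, the maximum principle shows that each component of $\Omega$ is simply connected and contains a zero of $\Theta$. Its boundary is an analytic Jordan curve. Thus $\Omega$ is either one symmetric Jordan domain or two conjugate Jordan domains with disjoint closures.

**Lemma 8.** *For regular $r$, there is a rational function $\chi$, analytic on $\overline{\mathbb D}$, such that*

*(a) $|\chi|\le1$ on $\overline{\mathbb D}$ and $\chi(\mu)\ge r^n$;*

*(b) $|\chi|\le|\mathcal B|$ on $\gamma$;*

*(c) $\chi/\mathcal B$ is analytic on $\overline{\mathbb D}\setminus\Omega$.*

*Proof.* Put $w_j=\Theta(\lambda_j)$ and $\chi=\prod_{j=1}^n\chi_j\circ\Theta$, where
$$\chi_j(w)=\frac{r-\bar w_jw/r}{1-\bar w_jw}\ \ \text{ if }|w_j|<r,\qquad \chi_j(w)=-\frac{|w_j|}{w_j}\,\beta_{w_j}(w)\ \ \text{ if }|w_j|>r .$$
In the first case, for $|w|=1$,
$$|r-\bar w_jw/r|^2-|1-\bar w_jw|^2=(1-r^2)\big(|w_j|^2/r^2-1\big)\le0 .$$
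In both cases, therefore, $|\chi_j|\le1$ on $\overline{\mathbb D}$ and $\chi_j(0)\ge r$. This gives (a).

For $|w|=r$ we have $|r-\bar w_jw/r|=|w-w_j|$, so $|\chi_j(w)|=|\beta_{w_j}(w)|$ in both cases. The Schwarz–Pick lemma gives $|\beta_{w_j}\circ\Theta|\le|\beta_{\lambda_j}|$, and (b) follows.

If $\lambda_j\notin\Omega$, then $\chi_j\circ\Theta$ vanishes at $\lambda_j$. This proves (c). ∎

The next lemma, proved in Appendix B, produces the square root. Its constants do not depend on $\mu$.

**Lemma 9.** *For regular $r$, the curve $\gamma$ satisfies the hypothesis of (F4). Moreover, there is an absolute constant $K_1$ such that every $F=\sum_{j\ge0}F_jz^j$ with $F_j\in[-1,1]^m$ satisfies*
$$\int_\gamma\|F\|\,|dz|\le K_1\sqrt{m/\eta}.$$

### D. Proof of Theorem 6

If $G'$ is stable and has order less than $n$, then $\Gamma_{G'}$ has rank less than $n$. Hence $\sigma_n\le\|\Gamma_{G-G'}\|\le\|G-G'\|_1$, which is the lower bound in (2). It remains to construct the approximant.

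*Step 1: choice of the domain.* Take $\Phi$ and $W$ from Lemma 7(b). By (F3), there is $\mu\in\mathbb D$ with $\|\Gamma_\Phi k_\mu\|\ge1/(2\kappa\sigma_n)$. Choose a regular $r$ with
$$\frac1{64\kappa^2n}\le\eta\le\frac1{32\kappa^2n}, \tag{3}$$
and take $\chi$ from Lemma 8. On $\mathbb T$, the function $|k_\mu|^2$ is the Poisson kernel at $\mu$, and $|1-\chi^2|^2\le2-2\operatorname{Re}\chi^2$. Therefore
$$\|(1-\chi^2)k_\mu\|_{H^2}^2\le2-2\chi(\mu)^2\le2(1-r^{2n})\le2n\eta\le\frac1{16\kappa^2}.$$
Since $\|\Gamma_\Phi\|=1/\sigma_n$, we obtain
$$\|\Gamma_{\chi^2\Phi}\|\ge\|\Gamma_\Phi(\chi^2k_\mu)\|\ge\frac1{2\kappa\sigma_n}-\frac1{4\kappa\sigma_n}=\frac1{4\kappa\sigma_n}. \tag{4}$$
By Lemma 8(c), $\chi^2\Phi$ is analytic on $\overline{\mathbb D}\setminus\Omega$. Its Hankel operator is nonzero, so $\Omega$ contains a pole of $G$. By symmetry, every component of $\Omega$ does.

*Step 2: the local problem.* Let $\Omega_1$ be a component of $\Omega$, containing $k\ge1$ poles, and let $\phi:\mathbb D\to\Omega_1$ be a conformal map. Since the boundary is analytic, $\phi$ extends conformally to a neighborhood of $\overline{\mathbb D}$. If $\Omega_1=\Omega$, we choose $\phi$ with real Taylor coefficients.

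Let $G_1$ be the sum of the principal parts of $G\circ\phi$ in $\mathbb D$. It is a stable row of order $k$, and it is real if $\Omega_1=\Omega$. Put $s=\sigma_k(G_1)$. Let $\mathcal B_1$ and $f_1$ be the Blaschke product and the column given by Lemma 7(a) for $G_1$, and let $\psi_1$ be given by (F1) for $G_1$. Near $\overline\Omega_1$, define
$$g=\frac{(\mathcal B_1f_1)\circ\phi^{-1}}{\mathcal B},\qquad \psi=\psi_1\circ\phi^{-1}.$$
If there is a second component, define $g$ and $\psi$ on it by $g(\bar z)=\overline{g(z)}$ and $\psi(\bar z)=\overline{\psi(z)}$.

The functions $\mathcal B_1\circ\phi^{-1}$ and $\mathcal B$ have the same zeros in $\overline\Omega_1$, with the same multiplicities. Moreover,
$$Gg-\frac1{\mathcal B}=\frac{\mathcal B_1\circ\phi^{-1}}{\mathcal B}\cdot\Big((G\circ\phi)f_1-\frac1{\mathcal B_1}\Big)\circ\phi^{-1}.$$
Hence $g$ and $Gg-1/\mathcal B$ are analytic on $\overline\Omega$. On $\gamma$ we have
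$$\|g\|\le\frac2{s|\mathcal B|},\qquad\|\psi\|\le s. \tag{5}$$

*Step 3: the local error is $O(\sigma_n)$.* By Lemma 7(b), $Wg-\Phi$ is analytic on $\overline\Omega$. For a scalar polynomial $p$ and a column polynomial $q$, Cauchy's theorem, applied first outside $\Omega$ and then inside it, gives
$$\oint_{\mathbb T}q^\top\chi^2\Phi\,p\,dz=\oint_\gamma q^\top\chi^2\Phi\,p\,dz=\oint_\gamma q^\top\chi^2Wg\,p\,dz .$$
On $\gamma$, Lemma 7(b), Lemma 8(b) and (5) yield
$$\|\chi^2Wg\|\le|\mathcal B|^2\cdot\frac1{|\mathcal B|}\cdot\frac2{s|\mathcal B|}=\frac2s .$$
By the Cauchy–Schwarz inequality and (F4), the integrals are at most $(2K/s)\|p\|_{H^2}\|q\|_{H^2}$ in modulus. The supremum of the modulus of the first integral over $p,q$ of unit norm is $2\pi\|\Gamma_{\chi^2\Phi}\|$. Comparing with (4), we find
$$s\le\frac{4\kappa K}{\pi}\,\sigma_n. \tag{6}$$

*Step 4: the approximant.* Let $E=\sum_{t\ge1}e_tz^{-t}$ be the sum of the principal parts of $\psi$ in $\Omega$. It is stable, and it is real because $\psi(\bar z)=\overline{\psi(z)}$. Put $G'=G-E$.

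In each component of $\Omega$, the poles of $G'$ are those of $G-\psi$, so there are at most $k-1$ of them. Outside $\Omega$, the poles of $G'$ are those of $G$. Thus $G'$ is real, stable and of order less than $n$.

We have $e_t=\frac1{2\pi i}\oint_\gamma\psi(z)z^{t-1}dz$. Let $F_{t-1}$ be the column of signs of $e_t$, and let $F=\sum_jF_jz^j$. By (5) and Lemma 9,
$$\|E\|_1=\frac1{2\pi i}\oint_\gamma\psi F\,dz\le\frac{sK_1}{2\pi}\sqrt{m/\eta}.$$
Inserting (3) and (6) proves the theorem with $c_1=16\kappa^2KK_1/\pi^2$. ∎

## V. Extensions

### A. Consequences for robust control

Minmax schemes such as the one in [2] minimize a data-based upper bound on the regulation cost. The best such bound that is valid for all systems of order $n$ is
$$c_{\mathrm{worst}}(u_{\mathrm f})=\|u_{\mathrm f}\|^2+\sup_{y_{\mathrm f}\in\mathcal Y_{\mathrm f}}\|y_{\mathrm f}\|^2 .$$
It is suggested in [2] that (1) can be enforced by amplifying the historical input. The following result quantifies the amplitude that is needed.

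**Proposition 10.** *Let Assumption 1 hold with the input range $[-1,1]$ replaced by $[-\bar u,\bar u]$.*

*(a) If $\bar u>2\delta/\sigma_n$, some experiment makes $c_{\mathrm{worst}}$ finite everywhere, for every noise realization.*

*(b) If $\bar u<2\delta/(c_1\sqrt{mn}\,\sigma_n)$, then every experiment has a noise realization for which $c_{\mathrm{worst}}\equiv\infty$. For this realization, no upper or lower constraint on the next output can be certified.*

*Proof.* Divide all signals by $\bar u$, and apply Theorem 4 and (2) at the noise level $\delta/\bar u$. ∎

### B. Multiple outputs treated separately

In [2], a system with several outputs is split into its rows $G^1,\dots,G^p$, and each row is processed using its own measurements. If the rows are stable and have orders $n_i\ge1$, our results apply to each of them. The same complete input serves all rows. The exact threshold for this architecture is therefore $\min_i\delta^*(G^i)$, which is at most $\frac{c_1}2\min_i\sqrt{mn_i}\,\sigma_{n_i}(G^i)$. We make no claim about methods that process the outputs jointly.

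## VI. Examples

### A. Systems attaining the bounds

The delay $G=z^{-n}\mathbf e_1^\top$ has $\sigma_n=\|G\|_1=1$, so it attains the lower bound in (2). The upper bound is attained, up to a constant, by a chain of identical lags in parallel with a weak delay.

**Theorem 11.** *There is an absolute constant $c_2>0$ with the following property. For all $m\ge1$ and $n\ge2$, there are a stable MISO system $G$ of order $n$ and an experiment of length $12n-8$, satisfying Assumption 1, whose data certify the order for every noise realization whenever*
$$\delta\le c_2\sqrt{mn}\,\sigma_n(G).$$
*In particular, $\delta^*(G)\ge c_2\sqrt{mn}\,\sigma_n(G)$.*

*Proof.* We first take $m=1$. Put
$$\nu=n-1,\qquad a_0=(z-\tfrac12)^\nu,\qquad G_\varepsilon=\frac1{a_0}+\frac\varepsilon z .$$
We let $\varepsilon\downarrow0$ with $n$ fixed. The constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on $n$.

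*The Hankel singular value.* Since $\beta_{1/2}(0)^{2\nu}=4^{-\nu}$, the strictly proper function
$$R=\frac1z-\frac{4^{-\nu}}{z\,\beta_{1/2}^{2\nu}}$$
has no pole at zero. By polynomial division, $R=(a_0b_1-a_1)/a_0^2$ with $\deg a_1,\deg b_1<\nu$. For small $\varepsilon$, the system $(1+\varepsilon b_1)/(a_0+\varepsilon a_1)$ is stable and has order at most $\nu$. On $\mathbb T$ it equals $1/a_0+\varepsilon R+O(\varepsilon^2)$, so it differs from $G_\varepsilon$ by $\varepsilon4^{-\nu}+O(\varepsilon^2)$ in modulus. Thus, for small $\varepsilon$,
$$\sigma_n(G_\varepsilon)\le2\varepsilon4^{-\nu}. \tag{7}$$

*The experiment.* Lemma 13 in Appendix C gives an explicit real polynomial $F=\sum_jF_jz^j$ of degree $12\nu+2$. It is divisible by $a_0^2$ and satisfies $F(0)=4^{-\nu}$ and $M:=\max_j|F_j|\le K_2/\sqrt\nu$. Set
$$T=12\nu+4,\qquad u_t=F_{T-1-t}/M\ \ (1\le t<T),\qquad u_T=0 .$$
For a stable system $G'$, the last output is $\frac1{2\pi iM}\oint_{\mathbb T}G'F\,dz$. For $G_\varepsilon$ it equals $\varepsilon4^{-\nu}/M$.

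*Certification.* Let $\delta\le\varepsilon4^{-\nu}/(4M)$, and suppose that a system $G'$ of order at most $\nu$ is consistent. Its outputs are within $2\delta$ of those of $G_\varepsilon$. Since $u_1\ne0$, its first $T$ Markov parameters are within $O(\varepsilon)$ of those of $1/a_0$.

The $\nu\times\nu$ Hankel matrix of $1/a_0$ is invertible. For small $\varepsilon$, therefore, $G'$ has order $\nu$, and its coefficients are smooth functions of its Markov parameters $h'_0,\dots,h'_{2\nu}$. It follows that $G'=(1+\Delta b)/(a_0+\Delta a)$, where the polynomials $\Delta a$ and $\Delta b$ are $O(\varepsilon)$ and $\deg\Delta a<\nu$. In particular, $G'$ is stable, and on $\mathbb T$
$$G'=\frac1{a_0}+\frac{a_0\Delta b-\Delta a}{a_0^2}+O(\varepsilon^2).$$
Because $a_0^2$ divides $F$, the last output of $G'$ is $O(\varepsilon^2)$. It differs from that of $G_\varepsilon$ by $\varepsilon4^{-\nu}/M+O(\varepsilon^2)$, which exceeds $2\delta$ for small $\varepsilon$. This is a contradiction.

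By (7) and $\nu\ge n/2$, the order is certified whenever $\delta\le c_2\sqrt n\,\sigma_n(G_\varepsilon)$, with $c_2=1/(8\sqrt2K_2)$.

*Several inputs.* Take $G=G_\varepsilon[1\ \cdots\ 1]$ and apply $u$ to all channels. The average of the entries of a row of order less than $n$ has order less than $n$. The tolerated noise is therefore multiplied by $m$, whereas $\sigma_n$ is multiplied by $\sqrt m$. The bound on $\delta^*(G)$ follows from Theorem 4(ii). ∎

### B. Systems on which the Page-matrix test is far from the threshold

Theorem 6 limits all methods. The next example shows how much room condition (1) can leave below the threshold.

**Proposition 12.** *Let $0<\lambda<1$, $n\ge2$ and $G=\big((1-\lambda z)/(z-\lambda)\big)^n$. Then $\delta^*(G)\ge1/2$. However, let $\delta\ge5(1-\lambda)^{n-1}$, and consider any experiment satisfying Assumption 1 with $L>n$ and $l_{\mathrm h}\ge L+n$. For every noise realization, (1) fails and Algorithm 1 of [2] returns an index smaller than $n$.*

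The inequality $l_{\mathrm h}\ge L+n$ only says that $\widehat H$, for $l_{\mathrm p}=n$, has enough columns to have full row rank.

*Proof.* Since $G=1/\mathcal B$, all its Hankel singular values equal one, and (2) gives $\delta^*(G)\ge1/2$.

Let $a=(z-\lambda)^{n-1}$. There is a polynomial $b$ of degree $n-1$ with
$$aG-b=\frac{(1-\lambda^2)^n}{z-\lambda}.$$
Every noiseless response from rest therefore satisfies
$$|(a(z)y-b(z)u)_t|\le(1+\lambda)^n(1-\lambda)^{n-1}.$$
At the starting times of the blocks, the values of $a(z)y-b(z)u$ form a linear combination of the rows of the noiseless data matrix with $l_{\mathrm p}=n$. The weights include the coefficients of $a$, whose Euclidean norm is at least $(1+\lambda)^{n-1}/\sqrt n$. The smallest singular value of that matrix is thus at most $2\sqrt{nl_{\mathrm h}}\,(1-\lambda)^{n-1}$.

The noise matrix has norm at most $\sqrt{nl_{\mathrm h}}\,\delta$. Since $l_{\mathrm h}>2n$, we obtain
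$$\sigma_{\min}(\widehat H)\le\sqrt{nl_{\mathrm h}}\,\big(2(1-\lambda)^{n-1}+\delta\big)\le\frac{7}{5\sqrt2}\,l_{\mathrm h}\delta<l_{\mathrm h}\delta .$$
Hence (1) fails, and the algorithm stops at some $l_{\mathrm p}\le n$. ∎

For $\lambda=1/2$ and $n=20$, the test fails at $\delta=10^{-5}$, although every $\delta<1/2$ can be tolerated. As $\lambda\to1$, the ratio between the two levels is unbounded already for $n=2$.

## VII. Conclusion

For stable MISO systems excited from rest by inputs of unit amplitude, we determined the noise level up to which the observability index can be certified. The same level limits finite prediction error bounds based on $n$ past samples when stability is not known in advance. It lies between $\sigma_n/2$ and a constant multiple of $\sqrt{mn}\,\sigma_n$, and neither end can be improved by more than a constant factor. The small-noise condition of [2] can therefore be relaxed exponentially for some systems, but never beyond $O(\sqrt{mn}\,\sigma_n)$. Open questions include the experiment length needed to approach the threshold for a general system and the sharp peak-gain error for removing several states at once.

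## Appendix

### A. Proof of Theorem 4(i)

All signals are extended by zero to $t\le0$. The response $y$ of $G$ to $u$ is bounded. Since $u$ is complete, every summable two-sided sequence of real rows $e_j$ satisfies
$$\sup_t\Big|\sum_{j\in\mathbb Z}e_ju_{t-j}\Big|=\sum_{j\in\mathbb Z}\|e_j\|_1. \tag{8}$$

Consider pairs $(a,b)$ of a real scalar polynomial and a real row polynomial, both of degree at most $n$, whose joint coefficient vector has unit norm. Let $\mathcal K_T$ be the set of pairs for which some signal $y'$, zero for $t\le0$, satisfies
$$|y'_t-y_t|\le2\delta\quad(1\le t\le T),\qquad (a(z)y')_t=(b(z)u)_t\quad(t\le T-n).$$
This set is compact. The normalized denominator and numerator of any consistent system of order at most $n$ belong to it.

We claim that, for some $T$, the coefficient $a_n$ of $z^n$ does not vanish on $\mathcal K_T$. The claim excludes consistent systems of order less than $n$. By compactness, it also bounds $|a_n|$ away from zero. The monic difference equations of all consistent systems of order $n$ then have uniformly bounded coefficients, so every prediction set is bounded.

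Suppose that the claim fails. A diagonal subsequence yields a nonzero pair $(a,b)$ with $\deg a<n$ and a signal $y'$, zero for $t\le0$, such that $|y'-y|\le2\delta$ and $a(z)y'=b(z)u$ at all times. By (8), $a\ne0$.

Write $G-b/a=\tilde b/\tilde a$, where $\tilde a$ and the row $\tilde b$ have no common zero, and put $w=y-y'$. A signal that vanishes in the remote past and is annihilated by a nonzero polynomial in $z$ is zero. Common factors can therefore be cancelled, and we obtain
$$\tilde a(z)w=\tilde b(z)u. \tag{9}$$

Assume that $\tilde a(\zeta)=0$ for some $\zeta\in\mathbb T$. Multiply (9) by $\zeta^{-t}$ and sum over an interval $I$. Since $w$ and $u$ are bounded, it follows that $\sum_{t\in I}\zeta^{-t}\tilde b(\zeta)u_t$ is bounded uniformly in $I$. However, the mean square of this sum over all sign words of length $|I|$ is $|I|\,\|\tilde b(\zeta)\|^2$. Every word occurs in $u$, and its position does not affect the modulus of the sum. As $\tilde b(\zeta)\ne0$, this is a contradiction.

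Thus $1/\tilde a$ has a summable Laurent series on $\mathbb T$. Convolving (9) with it gives $w_t=\sum_je_ju_{t-j}$, where $G-b/a=\sum_{j\in\mathbb Z}e_jz^{-j}$ on $\mathbb T$. By (8), $\sum_j\|e_j\|_1\le2\delta$.

Let $G'$ be $D$ plus the sum of the principal parts of $b/a$ in $\mathbb D$. It is real, stable and of order at most $\deg a<n$. Moreover, $G-G'=\sum_{j\ge1}e_jz^{-j}$. Hence $\delta^*(G)\le\delta$, contrary to the hypothesis. ∎

### B. Proof of Lemma 9

The curve $\gamma$ is bounded and is given by the equation
$$|z-\mu|^2|z-\bar\mu|^2=r^2|1-\bar\mu z|^2|1-\mu z|^2,$$
which has degree at most four in the real coordinates. Each line thus meets $\gamma$ in at most four points. By Crofton's formula, its length in a disk of radius $\rho$ is at most $4\pi\rho$.

For $j\ge0$, let
$$\gamma_j=\{z\in\gamma:\ 2^{-j-1}<1-|z|\le2^{-j}\},\qquad\rho_j=1-2^{-j-1}.$$
The length condition is invariant under dilation. Applying (F4) to $\gamma_j/\rho_j$ and $F(\rho_j\,\cdot)$ gives
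$$\int_{\gamma_j}\|F\|^2|dz|\le\frac{Km}{1-\rho_j^2}\le Km\,2^{j+1}. \tag{10}$$

Put $d=1-|\mu|$ and let $z\in\gamma_j$. We have $\eta\le(1-|\beta_\mu(z)|^2)+(1-|\beta_{\bar\mu}(z)|^2)$. Hence, for some $\omega\in\{\mu,\bar\mu\}$,
$$\frac\eta2\le\frac{(1-|\omega|^2)(1-|z|^2)}{|1-\bar\omega z|^2}\le\frac{4d\,2^{-j}}{|1-\bar\omega z|^2}.$$
Since $|1-\bar\omega z|\ge d$, the set $\gamma_j$ is empty unless $2^j\le8/(d\eta)$. Since $|1-\bar\omega z|\ge|z-\omega|$, it lies in two disks of radius $(8d\,2^{-j}/\eta)^{1/2}$. Its length is thus at most $8\pi(8d\,2^{-j}/\eta)^{1/2}$.

By (10) and the Cauchy–Schwarz inequality,
$$\int_\gamma\|F\|\,|dz|\le\sqrt{16\pi Km}\sum_{j:\,2^j\le8/(d\eta)}\Big(\frac{8d\,2^j}{\eta}\Big)^{1/4}\le\frac{\sqrt{16\pi Km}}{1-2^{-1/4}}\Big(\frac{64}{\eta^2}\Big)^{1/4}.$$
This is the required bound. ∎

### C. A supporting lemma for Theorem 11

The estimate for the function $F_\infty$ below is due to Szehr and Zarouf [15]. We include a short proof and then truncate the function.

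**Lemma 13.** *For $\nu\ge1$, let $S$ be the Taylor polynomial of degree $10\nu$ of $(1-z/2)^{-2\nu}$, and let*
$$F=(1-z^2)(z-\tfrac12)^{2\nu}S .$$
*Then $\deg F=12\nu+2$ and $F(0)=4^{-\nu}$. All coefficients of $F$ are at most $K_2/\sqrt\nu$ in modulus, with an absolute constant $K_2$.*

*Proof.* The first two claims hold because $S(0)=1$ and all Taylor coefficients of $(1-z/2)^{-2\nu}$ are positive.

Let $F_\infty=(1-z^2)\beta_{1/2}^{2\nu}$ and write $\beta_{1/2}(e^{i\theta})=e^{i\varphi(\theta)}$. Then $\varphi'(\theta)=3/(5-4\cos\theta)$, so $|\varphi''(\theta)|\ge|\sin\theta|/7$. The $j$-th Taylor coefficient of $F_\infty$ is
$$\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{2i\theta})\,e^{i(2\nu\varphi(\theta)-j\theta)}\,d\theta .$$

For $x=2^{-l}\pi/4$, $l\ge0$, consider the four arcs on which the distance from $\theta$ to $\pi\mathbb Z$ lies in $[x,2x]$. On each arc, the second derivative of the phase is at least a constant multiple of $\nu x$ in modulus. The supremum and the variation of $1-e^{2i\theta}$ are $O(x)$. By van der Corput's lemma [21, Ch. VIII], the arc contributes $O(x/\sqrt{\nu x})$, with an absolute constant. Summing over $l$ shows that all coefficients of $F_\infty$ are $O(\nu^{-1/2})$.

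On $|z|=3/2$ we have $|1-z/2|^{-2\nu}\le16^\nu$. Cauchy's estimates therefore give, on $\mathbb T$,
$$|F-F_\infty|\le2\,(9/4)^\nu\cdot2\cdot16^\nu(2/3)^{10\nu}\le4\,(2/3)^\nu .$$
The coefficients of $F-F_\infty$ obey the same bound, which is $O(\nu^{-1/2})$. ∎
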